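\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rf}{R_{\mathrm{free}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Gaussian Channel with I.I.D. Erasures and an Arbitrary FIR Filter: Capacity to within a Sharp Logarithmic Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Gaussian channel in which a fixed filter with $L+1$ taps is preceded or followed by independent and identically distributed (i.i.d.) erasures of rate $q$, known to the receiver. Let $U$ be the integral of $\log(1+\mathrm{SNR}(f))$ over the best fraction $1-q$ of the band. It is shown that, for every such filter and every signal-to-noise ratio (SNR), the capacity lies between $U-\frac43q(1-q)\log L-2$ and $U+1/e$ nats. Dolph--Chebyshev filters, at a suitable SNR, meet the lower bound up to an absolute constant. As a consequence, the known free-probability expression for this channel is not exact, and its worst-case error is $\frac43q(1-q)\log L+O(1)$. The bounds extend to any i.i.d. fading of finite power, with $\frac13\log L$ as the logarithmic term. The results are then applied to joint multicell processing in cellular uplinks with i.i.d. per-user shadowing and finite interference range, on lattices of any fixed dimension. The proof compares i.i.d. erasures with erasures of prime period, and bounds the resulting minors of the Fourier matrix by an arithmetic argument.
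\end{abstract}

\section{Introduction}

Erasures model impulse noise, lost samples, blocked terminals and silent users. Their effect on a memoryless channel is well understood: an erasure rate $q$ multiplies the capacity by $1-q$ \cite{VW}. When the channel also contains a filter, the erasures act in time and the filter acts in frequency, and no basis diagonalizes both. One would like to know which part of the spectrum is lost. If all frequencies suffer alike, the rate is again multiplied by $1-q$. At best, only the weakest fraction $q$ of the band is lost. For a filter of memory $L$, these two answers can differ by an amount linear in $L$.

Tulino et al. \cite{TVCS07,TVCS08} gave an expression for the capacity with erasures or flat fading at the filter output. It is the value obtained when the erasure and filter matrices are treated as asymptotically free, and a formula of this type is established in \cite{TCSV10} for randomly fading frequency responses. Somekh et al. \cite{SSPS} introduced the input-erasure channel and showed that it has the same rate as the output-erasure channel under i.i.d. inputs. They evaluated this rate for two taps, where every erasure cuts the channel in two, and noted that their method stops there. As we shall see, their series and the expression of \cite{TVCS07} do not agree. For longer filters, rates of fading channels have been represented through Lyapunov exponents and matrix-valued stochastic processes \cite{LZS,HHS}. Such representations do not say where the rate lies between the two answers above.

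In this paper we show that, for i.i.d. erasures and every finite impulse response (FIR) filter of memory $L$, the optimistic answer is correct to within $\frac43q(1-q)\log L+2$ nats, at every SNR. We also show that this is the true worst-case loss, up to an absolute constant. For general i.i.d. fading of finite power, the corresponding approximation pairs the strongest fades with the strongest frequencies. The results are then applied to the cellular uplink with shadowing considered in \cite{SSPS}, where we allow any finite interference range and planar as well as linear arrays.

Several results on sampling are related to ours. Chen et al. showed that retaining the best frequencies is optimal for sub-Nyquist samplers with preprocessing \cite{CGE14}, and that random modulation comes within a constant of this for flat multiband channels \cite{CGE17}. An erasure channel offers no such preprocessing. The poor conditioning of randomly sampled low-pass signals is studied in \cite{HZ}, which also uses Chebotarev's theorem to guarantee invertibility, and in \cite{TW}, which computes the mean log-determinant of a square Vandermonde matrix with i.i.d. nodes. Lemma~\ref{lem:minor} below is a counterpart of that computation for roots of unity and arbitrary frequency sets.

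\section{Channel Model}

We consider the two channels
\begin{equation}\label{eq:model}
y_n=\sum_{m=0}^{L}h_m g_{n-m}x_{n-m}+z_n
\qquad\text{and}\qquad
y_n=g_n\sum_{m=0}^{L}h_m x_{n-m}+z_n .
\end{equation}
Here $L\ge1$, the taps are fixed and not all zero, the noise is i.i.d. $\mathcal{CN}(0,1)$, and the input has average power at most $P$. The gains $g_n$ are i.i.d. and known to the receiver only. We write $\gamma_n=|g_n|^2$ and assume $\E\gamma_n<\infty$. In the \emph{erasure} case, $g_n=0$ with probability $q\in(0,1)$ and $g_n=1$ with probability $p=1-q$, and $\Lambda$ denotes the set of unerased positions in a block. Logarithms are natural, and frequencies lie on the circle $\mathbb{R}/\Z$. Let
\[
H(f)=\sum_{m=0}^L h_me^{-j2\pi mf},\qquad S(f)=P|H(f)|^2 .
\]

If $\Mat B_n$ is the $(n+L)\times n$ transfer matrix of either channel, its capacity is
\begin{equation}\label{eq:C}
C=\lim_{n\to\infty}\ \max_{\Mat Q\succeq0,\ \tr\Mat Q\le nP}\ \frac1n\E\log\det(\Mat I+\Mat B_n\Mat Q\Mat B_n^\dagger).
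\end{equation}
Our bounds hold for both the upper and the lower limit. The choice $\Mat Q=P\Mat I$ gives the same rate for the two channels (cf. \cite[Prop.~1]{SSPS}), namely
\begin{equation}\label{eq:R}
R=\lim_{n\to\infty}\frac1n\E\log\det(\Mat I+\Mat\Gamma\Mat T_n),\qquad
[\Mat T_n]_{x,y}=\int_0^1S(f)e^{j2\pi(x-y)f}df ,
\end{equation}
where $\Mat\Gamma=\diag(\gamma_1,\dots,\gamma_n)$. This limit exists by subadditivity, and it defines $R$ for every bounded measurable $S\ge0$.

A star denotes the nonincreasing rearrangement on $(0,1)$. Thus $S^*$ has the distribution of $S$, and $\gamma^*$ has that of $\gamma_n$. The quantity to which we compare the capacity is
\begin{equation}\label{eq:U}
U=\int_0^1\log\big(1+\gamma^*(t)S^*(t)\big)\,dt .
\end{equation}
For erasures this becomes
\[
U=\max_{|B|=p}\int_B\log(1+S(f))\,df ,
\]
the rate that the erasure-free channel carries on the best fraction $p$ of its band.

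\section{Rate Analysis}

\subsection{Arbitrary FIR Filter}

We first recall the familiar fact that little is gained by optimizing $\Mat Q$ (cf. \cite{PZ}).

\begin{prop}\label{prop:white}
For both channels in \eqref{eq:model}, $R\le C\le R+1/e$.
\end{prop}
\begin{proof}
Let $\Mat M=\Mat B_n^\dagger\Mat B_n$, and obtain $\Mat Q'$ from $\Mat Q/P$ by raising to $1$ all eigenvalues below $1$. Then
\[
\det(\Mat I+\Mat M\Mat Q)\le\det\Mat Q'\,\det(\Mat Q'^{-1}+P\Mat M)\le\det\Mat Q'\,\det(\Mat I+P\Mat M).
\]
Since $\log^+x\le x/e$, we have $\log\det\Mat Q'\le n/e$.
\end{proof}

It therefore suffices to study $R$. Our main result is the following.

\begin{thm}\label{thm:main}
Consider i.i.d. erasures with $0<q<1$, and let $L\ge1$.

(a) For every filter with $L+1$ taps and every $P>0$,
\[
U-\tfrac43\,pq\log L-2\ \le\ R\ \le\ U .
\]

(b) There are a filter with $L+1$ taps and a power $P$ for which
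\[
R\ \le\ U-\tfrac43\,pq\log L+5 .
\]
\end{thm}
\begin{proof}
See Appendices \ref{app:main} and \ref{app:conv}.
\end{proof}

The lower bound has three ingredients. First, making the erasure pattern periodic can only lower the rate. Second, for a prime period $N$, the minors of the Fourier matrix are nonzero algebraic integers up to normalization. Their conjugates are the minors belonging to other, equally likely, erasure patterns. The minors therefore cannot be small on average, and ill-conditioning costs at most $pq\log N$ per symbol, whatever the filter. Third, the fraction of symbols that survive in one period fluctuates by about $N^{-1/2}$. By Remez's inequality, this costs $O(LN^{-3/4})$. The choice $N\approx L^{4/3}$ gives (a). Part (b) shows that, for a Dolph--Chebyshev filter \cite{Dolph}, all these steps together lose only a constant.

The method is not limited to on-off gains.

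\begin{thm}\label{thm:fading}
For any i.i.d. gains with $\E\gamma_n<\infty$, every filter with $L+1$ taps and every $P>0$,
\[
U-\tfrac13\log L-2\le R\le U .
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The gap does not depend on the fading law. By Theorem~\ref{thm:main}(b) with $q=\frac12$, no coefficient below $\frac13$ works for all laws.

\subsection{Dependence on the SNR}

For very long filters, including ideal ones, the loss is also limited by the SNR.

\begin{thm}\label{thm:snr}
Consider i.i.d. erasures with $0<q<1$.

(a) Let $S$ be bounded, and suppose that each set $\{S>y\}$ is a union of at most $L$ arcs, where $L\ge1$. If $T\ge\max\{1,\log(1+\int S)\}$, then
\[
U-2pq\log T-pq\log\log(eL)-2\le R\le U .
\]

(b) If $S=(e^T-1)\mathbf 1_B$, where $T>0$ and $B$ is an arc of length $p$, then
\[
R\le pT-2pq\log T+\tfrac94 .
\]
\end{thm}
\begin{proof}
See Appendices \ref{app:snr} and \ref{app:conv}.
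\end{proof}

The hypothesis of (a) holds for FIR filters of memory $L$ and for ideal filters with $L$ bands. For an ideal low-pass filter of unit gain whose bandwidth equals $p$, the two parts give
\begin{equation}\label{eq:loglog}
R=p\log P-2pq\log\log P+O(1),\qquad P\to\infty .
\end{equation}
This channel thus has an infinite high-SNR power offset, unlike the two-tap channel of \cite{SSPS}.

\subsection{The Free-Probability Expression}

For erasures and i.i.d. inputs, the expression of \cite{TVCS07} can be written as
\[
\Rf=\min_{0<b<1}\Big\{\int_0^1\log(1+bS)\,df+d(p\|b)\Big\}
=\min_{z>0}\Big\{\int_0^1\log\big(1+z(1+S)\big)\,df-p\log z\Big\}-\mathsf h(p),
\]
where $d$ is the binary divergence, $\mathsf h$ is the binary entropy, and $z=b/(1-b)$.

\begin{cor}
For i.i.d. erasures, the supremum of $|\Rf-R|$ over all filters with $L+1$ taps and all powers lies between $\frac43pq\log L-6$ and $\frac43pq\log L+2$.
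\end{cor}
\begin{proof}
At the minimizing $z$, the function $\phi=z(1+S)/(1+z(1+S))$ has mean $p$, and
\[
\Rf=\int\phi\log(1+S)+\int\mathsf h(\phi)-\mathsf h(p)\le U .
\]
Restricting the integral in the second form of $\Rf$ to the best band gives $\Rf\ge U-\mathsf h(p)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Numerical Results}

Take $q=\frac12$ and $H(f)=(1+e^{-j2\pi f})^L$, and consider the limit of each rate minus $\frac12\log P$ as $P\to\infty$. For $L=1$, the exact series of \cite[Prop.~2]{SSPS} gives $\frac14\sum_{n\ge1}2^{-n}\log(n+1)\approx0.2539$. The expression $\Rf$ gives $\frac12\log\frac{27}{16}\approx0.2616$. The two already differ for two taps, though only slightly.

For general $L$, the limit is $0$ for the elementary lower bound $p\int\log(1+S)$, and it is $L\int_{-1/4}^{1/4}\log(4\cos^2\pi f)\,df\approx0.5831L$ for $U$. At $L=100$ these bounds leave an interval of about $58.3$ nats, which Theorem~\ref{thm:main}(a) narrows to $[54.7,\,58.4]$. The constants have not been optimized. In particular, Theorem~\ref{thm:main}(b) improves on $R\le U$ only for very large $L$, and its role is to identify the growth rate.

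\section{Application to Cellular Communications}

Consider a Wyner-type uplink \cite{Wyner} with one base station and one terminal at each point of $\Z^d$. The signal of terminal $n$ undergoes a shadowing gain $g_n$ and reaches base station $n+m$ with path gain $h_m$, where $m\in\{0,\dots,L\}^d$. The gains $g_n$ are i.i.d. across terminals, ergodic in time, and known to a central processor that decodes all terminals jointly. The terminals have power $P$ and do not cooperate. The soft-handoff model treated in \cite{SSPS} is the case $d=L=1$.

This is a multiple-access channel for which independent full-power Gaussian inputs are optimal. Its per-cell sum capacity $C_{\mathrm{mcp}}$ under multicell processing is therefore the $d$-dimensional version of \eqref{eq:R}, taken along cubes and normalized by their volume. Define $U$ by \eqref{eq:U}, with $S(f)=P|\sum_mh_me^{-j2\pi m\cdot f}|^2$ on the $d$-dimensional torus.

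\begin{thm}\label{thm:cell}
There is a constant $c_d$, depending only on $d$, such that for all $L\ge1$, all path gains, all powers and all shadowing laws with $\E\gamma_n<\infty$,
\[
U-\tfrac13\log L-c_d\le C_{\mathrm{mcp}}\le U .
\]
For on-off shadowing, $\frac13$ can be replaced by $\frac43pq$. Neither coefficient can be reduced, and one may take $c_1=2$.
\end{thm}
\begin{proof}
See Appendix \ref{app:cell}.
\end{proof}

To this accuracy, joint processing performs as if the least shadowed terminals had been assigned the strongest spatial modes of the array, although no terminal knows its own gain.

\section{Concluding Remarks}

We have determined the capacity of input- and output-erasure Gaussian channels, with i.i.d. erasures and any FIR filter, to within a gap that is logarithmic in the filter memory and independent of the SNR. The worst-case error of the approximation was found up to an absolute constant, and the bounds were extended to i.i.d. fading and to cellular arrays. We have not obtained an exact capacity formula, and we do not know whether the term $\log\log(eL)$ in Theorem~\ref{thm:snr}(a) is needed. Erasures with memory are not covered, since both the periodization and the arithmetic step rely on the gains being i.i.d.

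\appendices

\section{Reduction to a Prime Period}\label{app:red}

Let $\Mat F=n^{-1/2}[e^{j2\pi xk/n}]_{x,k\in\Z_n}$ be the unitary Fourier matrix, whose order will be clear from the context. Let $\theta$ be uniform on the circle and independent of the gains, and put
\[
\Mat C_n=\Mat F\diag\big(S(\theta+k/n)\big)_{k\in\Z_n}\Mat F^\dagger,\qquad
R_n=\frac1n\E\log\det(\Mat I+\Mat\Gamma\Mat C_n).
\]

\begin{lem}\label{lem:period}
For bounded measurable $S\ge0$, we have $R_n\to R$, $R\le U$, and $R\ge R_N$ for every $N\ge1$.
\end{lem}
\begin{proof}
Conjugating $\Mat C_n$ by $\diag(e^{j2\pi x\theta})$ does not change the determinant, and it gives a matrix with mean $\Mat T_n$. If $\Mat D$ is its deviation from $\Mat T_n$, Parseval's identity gives
\[
\E\|\Mat D\|_F^2=n\int S^2-\|\Mat T_n\|_F^2=o(n).
\]
The map $\Mat X\mapsto\log\det(\Mat I+\Mat X)$ is $1$-Lipschitz in the trace norm on positive semidefinite matrices. Treating the diagonal and off-diagonal parts of $\Mat D$ separately, we get
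\[
\E\|\Mat\Gamma^{1/2}\Mat D\Mat\Gamma^{1/2}\|_1\le2\sqrt n\,\E\gamma_1\,\E\|\Mat D\|_F=o(n).
\]
Hence $R_n\to R$.

Let $\gamma_{(i)}$ and $S_{(i)}$ be the values $\gamma_x$ and $S(\theta+k/n)$ in decreasing order. Horn's product inequality \cite[Ch.~9]{MOA} gives $\det(\Mat I+\Mat\Gamma\Mat C_n)\le\prod_i(1+\gamma_{(i)}S_{(i)})$. For a uniform index $i$, the pair $(\gamma_{(i)},S_{(i)})$ is a coupling of the distributions of $\gamma_1$ and $S$. Since $\log(1+\gamma s)$ has a positive mixed derivative, its mean is largest under the monotone coupling \cite{Lorentz}. Thus $R_n\le U$.

For the last claim, fix $\theta$ and let $\varphi(\gamma)=\log\det\Mat M$, where $\Mat M=\Mat I+\Mat C_n^{1/2}\Mat\Gamma\Mat C_n^{1/2}$. If $\Mat c_x$ denotes column $x$ of $\Mat C_n^{1/2}$, then
\[
\frac{\partial^2\varphi}{\partial\gamma_x\partial\gamma_y}=-|\Mat c_x^\dagger\Mat M^{-1}\Mat c_y|^2\le0 .
\]
We use the standard comparison for submodular functions. Suppose that the positions are partitioned into classes, with gains constant on each class and i.i.d. across classes. As a function of the values $a,b$ on two classes,
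\[
\varphi(a,b)+\varphi(b,a)\ge\varphi(a,a)+\varphi(b,b).
\]
Taking expectations shows that merging two classes cannot increase $\E\varphi$. For $n=Nm$, start from singletons and merge until the classes are the residue classes modulo $N$.

The gains are now $N$-periodic, so $[\Mat F^\dagger\Mat\Gamma\Mat F]_{k,k'}$ vanishes unless $k\equiv k'\pmod m$. Each of the $m$ resulting blocks is the matrix $\Mat F^\dagger\Mat\Gamma\Mat F$ of order $N$ formed from one period. The determinant therefore factors into $m$ determinants of the form $\det(\Mat I+\Mat\Gamma\Mat C_N)$, with offsets $\theta+r/n$, $0\le r<m$. Hence $R_{Nm}\ge R_N$, and we let $m\to\infty$.
\end{proof}

Chebotarev's theorem \cite{SL} states that every square submatrix $\Mat F_{X,J}$ of a Fourier matrix of prime order is nonsingular. We need a quantitative version.

\begin{lem}\label{lem:minor}
Let $N$ be prime, let $J\subset\Z_N$ have $k$ elements, and let $X$ be a uniformly random $k$-subset of $\Z_N$. Then
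\[
\E\log|\det\Mat F_{X,J}|^2\ge-\frac{k(N-k)}{N-1}\log N .
\]
\end{lem}
\begin{proof}
Represent $J$ in $\{0,\dots,N-1\}$ and put $\omega=e^{j2\pi/N}$. The alternating polynomial $\det[z_i^r]_{i\le k,\,r\in J}$ equals $\prod_{i<i'}(z_i-z_{i'})$ times a symmetric polynomial $\sigma$ with integer coefficients. For fixed $X$, the product
\[
\prod_{a=1}^{N-1}\sigma\big((\omega^{ax})_{x\in X}\big)
\]
is the norm of an element of $\Z[\omega]$, and hence an integer. It is nonzero by Chebotarev's theorem. Also, $\prod_{a=1}^{N-1}|\omega^{ax}-\omega^{ay}|=N$ whenever $x\ne y$. Therefore
\[
\prod_{a=1}^{N-1}|\det\Mat F_{aX,J}|^2\ge N^{-k(N-1)}N^{k(k-1)} .
\]
Take logarithms and expectations, and note that each $aX$ is distributed as $X$.
\end{proof}

For an integrable function $u$ on the circle and $\alpha\in[0,1]$, define
\[
\Phi(u,\alpha)=\int_0^\alpha u^*=\max_{|B|=\alpha}\int_Bu,\qquad
\Psi_N(u,\alpha)=\frac1N\E\sum_{i=1}^Ku_{(i)} .
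\]
Here $u_{(i)}$ are the values $u(\theta+k/N)$ in decreasing order, and $K$ is binomial$(N,\alpha)$ and independent of $\theta$.

\begin{lem}\label{lem:master}
Let $N$ be an odd prime.

(a) For erasures, $R\ge\Psi_N(\log(1+S),p)-pq\log N$.

(b) For general gains, suppose that $\log S$ is integrable and that $\Psi_N(\log S,\alpha)\ge\Phi(\log S,\alpha)-\varepsilon$ for all $\alpha$. Then $R\ge U-\varepsilon-\frac{N+1}{4N}\log N$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:period}, it suffices to bound $R_N$.

(a) For erasures, $\det(\Mat I+\Mat\Gamma\Mat C_n)$ is the principal minor of $\Mat I+\Mat C_n$ on $\Lambda$. The Cauchy--Binet formula gives, for any $n$,
\begin{equation}\label{eq:CB}
\det(\Mat I+\Mat\Gamma\Mat C_n)=\sum_{|J|=|\Lambda|}|\det\Mat F_{\Lambda,J}|^2\prod_{k\in J}\big(1+S(\theta+k/n)\big).
\end{equation}
Take $n=N$ and keep only the set $J$ of the $K=|\Lambda|$ strongest frequencies. Given $K$ and $\theta$, the set $\Lambda$ is uniform. The claim follows from Lemma~\ref{lem:minor} and $\E[K(N-K)]=N(N-1)pq$.

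(b) Expanding in principal minors and applying Cauchy--Binet,
\[
\det(\Mat I+\Mat\Gamma\Mat C_N)=\sum_{|X|=|J|}|\det\Mat F_{X,J}|^2\prod_{x\in X}\gamma_x\prod_{k\in J}S(\theta+k/N).
\]
Rank the positions by gain, breaking ties at random, and rank the frequencies by strength. Keep the terms in which $X$ and $J$ have the same set of ranks $M\subset\{1,\dots,N\}$. Their weights $\prod_{i\in M}\gamma_{(i)}S_{(i)}$ sum to $\prod_i(1+\gamma_{(i)}S_{(i)})$. Given $\theta$ and the sorted gains, each such $X$ is uniform among sets of its size. Jensen's inequality with the normalized weights, Lemma~\ref{lem:minor}, and $k(N-k)\le(N^2-1)/4$ give
\begin{equation}\label{eq:sorted}
R_N\ge\frac1N\E\sum_{i=1}^N\log(1+\gamma_{(i)}S_{(i)})-\frac{N+1}{4N}\log N .
\end{equation}

Next, $\log(1+e^x)=\int(x-t)^+\kappa(t)\,dt$, where $\kappa(t)=e^t/(1+e^t)^2$ is a probability density. Fix $t$, and let $\alpha$ be the length of the initial interval on which $\gamma^*S^*>e^t$. Write $\gamma_x=\gamma^*(V_x)$ with i.i.d. uniform $V_x$, and let $K$ count the $V_x$ below $\alpha$. Retaining the first $K$ terms,
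\[
\frac1N\E\sum_{i}\big(\log(\gamma_{(i)}S_{(i)})-t\big)^+
\ge\int_0^\alpha(\log\gamma^*-t)+\Psi_N(\log S,\alpha)
\ge\int_0^1\big(\log(\gamma^*S^*)-t\big)^+-\varepsilon .
\]
Integrating against $\kappa$ shows that the first term in \eqref{eq:sorted} is at least $U-\varepsilon$.
\end{proof}

\section{Proof of Theorems \ref{thm:main}(a) and \ref{thm:fading}}\label{app:main}

In this appendix, $A\not\equiv0$ is a nonnegative trigonometric polynomial of degree at most $L$, and $u=\log A$. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Remez's inequality \cite[Sec.~5.1]{BE} states the following. If a real polynomial of degree at most $k$ is bounded in modulus by $1$ on a subset of $[0,1]$ of measure at least $1-\epsilon$, then on all of $[0,1]$ it is bounded by
\[
\mathcal T_k\Big(\frac{1+\epsilon}{1-\epsilon}\Big)\le\Big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big)^k .
\]

\begin{lem}\label{lem:remez}
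Let $0<t<t'\le\max A$ and $0<|\{A<t'\}|\le e^\lambda|\{A\le t\}|$, where $\lambda\le\frac1{25}$. Then $\log(t'/t)\le6L\sqrt\lambda$.
\end{lem}
\begin{proof}
The set $\{A<t'\}$ is a finite union of open arcs, at whose endpoints $A=t'$. On at least one of them, the proportion of points with $A>t$ is at most $1-e^{-\lambda}\le\lambda$. Translate this arc to $(-w,w)$, where $w\le\frac12$.

The even function $A(f)A(-f)$ is a polynomial of degree at most $2L$ in $x=\sin^2(\pi f)/\sin^2(\pi w)$. On $[0,w]$ it exceeds $t^2$ on a set of measure at most $2w\lambda$. The map $f\mapsto x$ takes $[0,w]$ onto $[0,1]$, with $dx/df\le2\pi/\sin(\pi w)\le\pi/w$. So the exceptional set has $x$-measure at most $2\pi\lambda$. The value at $x=1$ is $t'^2$, and Remez's inequality yields
\[
\log(t'/t)\le2L\operatorname{artanh}\sqrt{2\pi\lambda}\le6L\sqrt\lambda .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:shift}
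If $\eta$ is uniform on $[-\frac1{2N},\frac1{2N}]$ and independent of $\theta$, then
\[
\E\big(u(\theta+\eta)-u(\theta)\big)^+\le\frac{L(1+\log4N)}{2N} .
\]
\end{lem}
\begin{proof}
By the Fej\'er--Riesz factorization, $u$ is a constant plus at most $L$ translates of functions
\[
v(f)=\log\frac{|e^{j2\pi f}-r|^2}{(1+r)^2},\qquad r\ge0 .
\]
On $[-\frac12,\frac12]$, such a function is even, is nondecreasing in $|f|$, and satisfies $2\log|2f|\le\log\sin^2(\pi f)\le v(f)\le0$. Its level sets $\{v>y\}$ are arcs, of lengths $m_y$ say. For a fixed shift $\eta$ of size $\delta\le\frac12$,
\[
\int\big(v(f+\eta)-v(f)\big)^+df=\int\min\{\delta,m_y,1-m_y\}\,dy .
\]
The right side is the integral of $v$ over its highest arc of length $\delta$ minus that over its lowest arc of length $\delta$. It is thus at most $-\int_{-\delta/2}^{\delta/2}2\log|2f|\,df=2\delta(1-\log\delta)$. This bound is concave in $\delta$, and $\E|\eta|=1/(4N)$.
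\end{proof}

\begin{lem}\label{lem:sample}
For $N\ge200$ and all $\alpha\in[0,1]$, we have $\Psi_N(u,\alpha)\ge\Phi(u,\alpha)-13LN^{-3/4}$.
\end{lem}
\begin{proof}
Let $u_\theta$ be the step function equal to $u(\theta+k/N)$ on the arc of length $1/N$ centered at $\theta+k/N$. Then
\[
\frac1N\sum_{i\le K}u_{(i)}=\Phi(u_\theta,K/N)\ge\Phi(u,K/N)-\int(u-u_\theta)^+ .
\]
By Lemma~\ref{lem:shift}, the last integral has mean at most $L(1+\log4N)/(2N)$.

It remains to bound $\Phi(u,\alpha)-\E\Phi(u,K/N)$. This vanishes if $A$ is constant or $\alpha\in\{0,1\}$, so assume otherwise. Then the distribution of $A$ has no atoms. Put $s(v)=u^*(1-v)$. For $0<v<v'<1$ and $\lambda=\log(v'/v)$, apply Lemma~\ref{lem:remez} on $\lceil25\lambda\rceil$ equal steps in $\log v$. This gives
\begin{equation}\label{eq:holder}
s(v')-s(v)\le6L\sqrt{\lambda\lceil25\lambda\rceil}\le6L\sqrt\lambda+30L\lambda .
\end{equation}
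Let $V=1-K/N$ and $v_0=\E V=1-\alpha$, and let $\mathcal I$ be the interval between $v_0$ and $V$. Then
\[
\Phi(u,\alpha)-\E\Phi(u,K/N)=\E\int_{\mathcal I}|s(v)-s(v_0)|\,dv .
\]
We have
\[
\E\int_{\mathcal I}\Big|\log\frac v{v_0}\Big|\,dv=\E\Big[V\log\frac V{v_0}-V+v_0\Big]\le\frac{\Var V}{v_0}=\frac\alpha N ,
\]
and, by the Cauchy--Schwarz inequality,
\[
\E\int_{\mathcal I}\Big|\log\frac v{v_0}\Big|^{1/2}dv\le\Big(\frac{\alpha(1-\alpha)}N\Big)^{1/4}\Big(\frac\alpha N\Big)^{1/2}\le0.57N^{-3/4}.
\]
By \eqref{eq:holder}, the total loss is at most $3.42LN^{-3/4}+L(61+\log4N)/(2N)$. This is below $13LN^{-3/4}$ for $N\ge200$.
\end{proof}

By Bertrand's postulate there is a prime $N$ with $200L^{4/3}\le N\le400L^{4/3}$. For this prime,
\[
13LN^{-3/4}<0.25,\qquad \frac{\log N}{4N}<0.01,\qquad \log N<\tfrac43\log L+6 .
\]
Since $pq\le\frac14$, Lemmas \ref{lem:master}(a) and \ref{lem:sample} with $A=1+S$ give the lower bound of Theorem~\ref{thm:main}(a). Lemmas \ref{lem:master}(b) and \ref{lem:sample} with $A=S$ give that of Theorem~\ref{thm:fading}. The upper bounds are in Lemma~\ref{lem:period}. \qed

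\section{Proof of Theorem \ref{thm:snr}(a)}\label{app:snr}

Let $B_y=\{\log(1+S)>y\}$ and $\beta_y=|B_y|$. Let $\hat\beta_y$ be the fraction of the $N$ points $\theta+k/N$ that lie in $B_y$. Since $\log^+x\le x/e$, we have $\int(\log(1+S)-T)^+\le1/e$. Consequently,
\[
U\le\int_0^T\min\{p,\beta_y\}\,dy+\frac1e,\qquad
\Psi_N(\log(1+S),p)\ge\int_0^T\E\min\{K/N,\hat\beta_y\}\,dy .
\]
Using $\min\{a,b\}=\frac12(a+b-|a-b|)$ and Lemma~\ref{lem:master}(a), we obtain for every odd prime $N$
\begin{equation}\label{eq:snr}
U-R\le pq\log N+\frac1e+\frac12\int_0^T\Big(\frac1{4N}+\Var\hat\beta_y\Big)^{1/2}dy .
\end{equation}

If $b_y(m)$ are the Fourier coefficients of $\mathbf 1_{B_y}$, then $\Var\hat\beta_y=\sum_{m\ne0,\,N\mid m}|b_y(m)|^2$. We have $\sum_{m\ne0}|b_y(m)|^2\le\frac14$ and $|b_y(m)|\le L/(\pi|m|)$. Summing over all primes $N$, and using $\log x\le\sqrt x$,
\[
\sum_N\Var\hat\beta_y\,\log N\le\sum_{m\ne0}|b_y(m)|^2\log|m|
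\le\frac{\log L}2+\frac{2L^2}{\pi^2}\sum_{m>L^2}\frac{\log(m/L^2)}{m^2}\le\frac{\log(eL)}2 .
\]
The sum of $\log N$ over primes $N\le x$ is below $1.02x$ for all $x>0$, and above $0.84x$ for $x\ge101$ \cite{RS}. For $x=64T^2\log(eL)$, the sum over primes in $(x,2x]$ therefore exceeds $x/2$. Hence one of these primes satisfies
\[
\frac1T\int_0^T\Var\hat\beta_y\,dy\le\frac1{64T^2}.
\]
For this prime, the last term of \eqref{eq:snr} is at most $\sqrt5/32$, by concavity of the square root. Finally, $N\le128T^2\log(eL)$ and $\frac14\log128+1/e+\sqrt5/32<2$. \qed

\section{Proof of Theorems \ref{thm:snr}(b) and \ref{thm:main}(b)}\label{app:conv}

\subsection{The Ideal Filter}

Fix $\theta$ and a large $n$. The arc $B$ contains $k$ consecutive points of the frequency grid, where $|k-pn|\le1$. Let $\Mat W$ consist of the corresponding columns of $\Mat F$. By Cauchy--Binet,
\begin{equation}\label{eq:gas}
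\det(\Mat I+\Mat\Gamma\Mat C_n)=\det(\Mat W^\dagger e^{T\Mat\Gamma}\Mat W)=\sum_{|X|=k}e^{T|X\cap\Lambda|-\mathcal E(X)},
\end{equation}
where $\mathcal E(X)=-\log|\det\Mat W_X|^2$. Vandermonde's formula gives
\[
\mathcal E(X)=\sum_{x,y\in X}w(x-y),\qquad w(0)=\log n,\quad w(\ell)=-\log\big(2\sin(\pi\ell/n)\big)\quad(0<\ell<n).
\]

We express this logarithmic energy through the discrepancies
\[
D_{\ell,z}(X)=|X\cap\{z+1,\dots,z+\ell\}|-\ell k/n ,
\]
as is common for log-gases (cf. \cite{Leble}). Since $\sum_{\ell\in\Z_n}w(\ell)=0$, we may replace $\mathbf 1_X$ by $\mathbf 1_X-k/n$ in the quadratic form $\mathcal E$. Write $\mathbf 1_X(x)-k/n=a_x-a_{x-1}$ on $\Z_n$, and let $c(\ell)=w(\ell+1)-2w(\ell)+w(\ell-1)$. Summing by parts and using $\sum_\ell c(\ell)=0$,
\[
\mathcal E(X)=-\sum_{x,y}c(x-y)a_xa_y=\frac12\sum_{\ell=1}^{n-1}c(\ell)\sum_zD_{\ell,z}(X)^2 .
\]
Here $c(1)=c(n-1)=\log(n\tan(\pi/n))\ge1$, and for $2\le\ell\le n-2$,
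\[
c(\ell)=-\log\Big(1-\frac{\sin^2(\pi/n)}{\sin^2(\pi\ell/n)}\Big)\ge\frac1{\ell^2}.
\]
The terms $\ell$ and $n-\ell$ are equal. Put $M=\lfloor(T/16)^2\rfloor$. For $n>2M+2$ we conclude that
\[
\mathcal E(X)\ge Y(X),\qquad\text{where}\quad Y(X)=\sum_{\ell=1}^M\frac1{\ell^2}\sum_z\min\big\{D_{\ell,z}(X)^2,\sqrt{M\ell}\big\}.
\]

Define $Y$ by the same formula, with the same $k$, on all subsets of $\Z_n$. Adding or removing one point changes $\ell$ of the values $D_{\ell,z}$, each by $1$. It therefore changes $Y$ by at most
\[
\sum_{\ell\le M}\frac{2(M\ell)^{1/4}}\ell\le8\sqrt M\le\frac T2 .
\]
Since $2|X\cap\Lambda|=k+|\Lambda|-|X\triangle\Lambda|$, every exponent in \eqref{eq:gas} is at most $T(k+|\Lambda|)/2-Y(\Lambda)$. There are at most $2^n$ terms. Taking expectations and letting $n\to\infty$,
\[
R\le pT+\log2-\sum_{\ell=1}^M\frac1{\ell^2}\E\min\big\{Z_\ell^2,\sqrt{M\ell}\big\},
\]
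where $Z_\ell$ is a centered binomial$(\ell,p)$ variable. Now $\min\{z^2,b\}\ge z^2-z^4/(4b)$, while $\E Z_\ell^2=\ell pq$ and $\E Z_\ell^4\le\ell^2/4$. So the sum is at least
\[
\sum_{\ell=1}^M\Big(\frac{pq}\ell-\frac1{16\sqrt{M\ell}}\Big)\ge pq\log(M+1)-\frac18\ge2pq\log\frac T{16}-\frac18 .
\]
As $\log2+\frac12\log16+\frac18<\frac94$, Theorem~\ref{thm:snr}(b) follows. \qed

\subsection{The Dolph--Chebyshev Filter}

Take $P=1$ and
\[
H(f)=e^{-j\pi Lf}\,\mathcal T_L\Big(\frac{\cos\pi f}{\cos(\pi p/2)}\Big),
\]
which is a polynomial of degree $L$ in $e^{-j2\pi f}$. We have $S\ge1$ on $B=[-p/2,p/2]$ and $S\le1$ elsewhere. Thus $U=\int_B\log A$, where $A=1+S$.

Put $T=(pL^2)^{1/3}$ and $A_0=e^{T\mathbf 1_B}$, and let $R_0$ be the rate of the ideal filter $S_0=A_0-1$. Comparing \eqref{eq:CB} term by term for the two filters gives $R\le R_0+\int\log^+(A/A_0)$. Hence
\begin{equation}\label{eq:compare}
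U-R\ge(pT-R_0)-\int_B\log^+\frac{A_0}A-q\log2 .
\end{equation}
We claim that the integral is at most $1+p\log4$. This is clear if $pT<1$. Otherwise, let $\delta=1/(2T)\le p/2$. For $|f|\le p/2-\delta$,
\[
\frac{\cos\pi f}{\cos(\pi p/2)}\ge1+2\sin\frac{\pi(p-\delta)}2\sin\frac{\pi\delta}2\ge1+p\delta .
\]
Since $\mathcal T_L(1+y)\ge\frac12(1+\sqrt{2y})^L$ and $2p\delta\le1$, these frequencies satisfy
\[
S(f)\ge\tfrac14e^{L\sqrt{2p\delta}}=\tfrac14e^T .
\]
The rest of $B$ contributes at most $2\delta T=1$, which proves the claim. By \eqref{eq:compare} and Theorem~\ref{thm:snr}(b),
\[
U-R\ge\tfrac43pq\log L+\tfrac23pq\log p-\tfrac94-1-\log4 .
\]
Since $p\log p\ge-1/e$, this is at least $\frac43pq\log L-5$. \qed

\section{Proof of Theorem \ref{thm:cell}}\label{app:cell}

The case $d=1$ consists of Theorems \ref{thm:main} and \ref{thm:fading}. If the path gains are supported on one axis, the array splits into independent lines. So Theorem~\ref{thm:main}(b) shows in every dimension that the coefficients cannot be reduced.

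The proof of Lemma~\ref{lem:period} applies on $\Z_n^d$, with $\theta$ uniform on the torus, and gives $C_{\mathrm{mcp}}\le U$. For a prime $N$ dividing $n$ and a nonzero $a\in\Z_N^d$, merge the positions $x$ according to $a\cdot x\bmod N$. The determinant then factors into determinants of order $N$. Thus $C_{\mathrm{mcp}}$ is at least $R_N$ computed with the frequencies $\theta+ka/N$, $k\in\Z_N$. This also holds for $a=0$, by merging all positions.

Take $a$ uniform on $\Z_N^d$. Lemma~\ref{lem:master} remains valid when $\Psi_N$ is defined through these frequencies. With $N$ chosen as in Appendix~\ref{app:main}, it suffices to prove
\begin{equation}\label{eq:goal}
\Psi_N(u,\alpha)\ge\Phi(u,\alpha)-O_d(LN^{-3/4})
\end{equation}
uniformly in $\alpha$. Here $u=\log A$, and $A\ge0$ is a trigonometric polynomial of degree at most $L$ in each variable. We may assume that $A$ is nonconstant and, by continuity, that $0<\alpha<1$.

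\emph{Level sets.} Let $s(v)=u^*(1-v)$. For $0<v<v'<1$, put $t=e^{s(v)}$, $t'=e^{s(v')}$ and $\lambda=\logit v'-\logit v$, where $\logit v=\log\frac v{1-v}$. Suppose first that
\[
\rho=e^\lambda-1=\frac{v'-v}{v(1-v')}\le\frac1{50d}.
\]
Join two independent uniform points of the torus by changing one coordinate at a time. With probability $v(1-v')$, the path starts in $\{A\le t\}$ and ends in $\{A\ge t'\}$. It has a vertex in $\{t<A<t'\}$ with probability at most $d(v'-v)$. Hence, for some direction, the step in that direction goes from $\{A\le t\}$ to $\{A\ge t'\}$ with probability at least $v(1-v')/(2d)$.

Consider the circles in this direction that meet $\{A\ge t'\}$. Together they carry measure at least $v(1-v')/(2d)$ of $\{A\le t\}$, and at most $v'-v$ of $\{t<A<t'\}$. On one of them, Lemma~\ref{lem:remez} therefore applies with parameter $2d\rho$, and gives $s(v')-s(v)\le6L\sqrt{2d\rho}$. Subdividing into equal steps in $\logit v$, we obtain for every $\lambda$
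\begin{equation}\label{eq:holderd}
s(v')-s(v)=O_d\big(L(\sqrt\lambda+\lambda)\big).
\end{equation}

\emph{Sampling.} Add to the points $\theta+ka/N$ independent perturbations that are uniform on $[-\frac1{2N},\frac1{2N}]^d$. By Lemma~\ref{lem:shift}, applied in each coordinate, this raises $\Psi_N$ by at most $dL(1+\log4N)/(2N)$. Since $N$ is prime, the perturbed points are uniform and pairwise independent.

Let $\beta=\beta_y=|\{u>y\}|$, and let $\hat\beta$ be the fraction of perturbed points in $\{u>y\}$. The loss that remains to be bounded in \eqref{eq:goal} is $\int D(y)\,dy$, where
\[
D(y)=\min\{\alpha,\beta\}-\E\min\{K/N,\hat\beta\}.
\]
Put $\lambda_y=|\logit\beta-\logit\alpha|\in[0,\infty]$. If $\beta\le\alpha$, then $D(y)=\E(\hat\beta-K/N)^+$. By independence,
\[
D(y)\le\E[\hat\beta(1-K/N)]=\beta(1-\alpha)\le e^{-\lambda_y}.
\]
The variance $\sigma^2$ of $\hat\beta-K/N$ satisfies
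\[
N\sigma^2=\alpha(1-\alpha)+\beta(1-\beta)\le\alpha(1-\beta)+\beta(1-\alpha).
\]
The right side is at most $1$, and for $\beta<\alpha$ it equals $(\alpha-\beta)\coth(\lambda_y/2)$. Moreover, $D(y)\le\min\{\sigma,\sigma^2/(4(\alpha-\beta))\}$. The case $\beta\ge\alpha$ is symmetric. Thus $D(y)\le\psi(\lambda_y)$, where
\[
\psi(r)=\min\Big\{N^{-1/2},\ \frac{1+1/r}N,\ e^{-r}\Big\}.
\]
By \eqref{eq:holderd}, the set $\{y:\lambda_y\le r\}$ has length $O_d(L(\sqrt r+r))$. Since $\psi$ decreases to $0$,
\[
\int D(y)\,dy\le O_d(L)\int_0^\infty\psi(r)\,(r^{-1/2}+1)\,dr=O_d\Big(LN^{-3/4}+\frac{L\log N}N\Big),
\]
as one sees by splitting the integral at $r=N^{-1/2}$ and $r=1$. This proves \eqref{eq:goal}. \qed

\end{document}
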